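\documentclass{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[Fixed-point problems without compactness]
{The Banach Spaces in Which Quasi-Pseudocontractive Fixed-Point Problems Can Be Solved Without Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Strong convergence theorems for quasi-pseudocontractive mappings usually rest on a compactness hypothesis or on the geometry of Hilbert space. We determine when both can be discarded. A Banach space admits an algorithm of Mann type that converges strongly for every continuous quasi-pseudocontractive mapping if and only if it is reflexive and every closed convex subset of its unit sphere is compact. In uniformly convex spaces a short explicit iteration suffices. It needs no smoothness of the norm, Lipschitz condition, demiclosedness or semi-compactness. We also prove that every separable nonreflexive space has an equivalent strictly convex norm for which every deterministic algorithm, of whatever type, fails to converge even weakly for some Lipschitz quasi-nonexpansive mapping. This characterizes reflexivity by the existence of algorithms. Applications to the split equality fixed-point problem and to pseudocontractive mappings are given.
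\end{abstract}
\maketitle

\section{Introduction}
Throughout, $X$ is a real Banach space with dual $X^{*}$, and $C$ is a nonempty closed convex subset of $X$. The letters $H_{1},H_{2},H_{3}$ stand for real Hilbert spaces, and $D_{j}:H_{j}\to H_{3}$, $j=1,2$, for bounded linear operators. We write $\to$ for strong and $\rightharpoonup$ for weak convergence, $B(x,r)$ for a closed ball, $[x,y]$ for a segment, and $s_{+}=\max\{s,0\}$.

For $T:C\to C$, put $A=I-T$ and $\Fix(T)=\{p\in C:Tp=p\}$. The mapping $T$ is pseudocontractive if
\begin{equation}\label{pc}
\|x-p\|\leq\|x-p+\lambda(Ax-Ap)\|,\qquad \forall x,p\in C,\ \lambda>0.
\end{equation}
It is quasi-pseudocontractive (or hemicontractive) if $\Fix(T)\neq\emptyset$ and (\ref{pc}) holds whenever $p\in\Fix(T)$. In a Hilbert space this means $\langle Ax,x-p\rangle\geq0$, or equivalently $\|Tx-p\|^{2}\leq\|x-p\|^{2}+\|x-Tx\|^{2}$. The mapping is quasi-nonexpansive if $\Fix(T)\neq\emptyset$ and $\|Tx-p\|\leq\|x-p\|$ for all $x\in C$ and $p\in\Fix(T)$. It is semi-compact if every bounded sequence with $Ax_{n}\to0$ has a convergent subsequence. Finally, $A$ is demiclosed at zero if $x_{n}\rightharpoonup x$ and $Ax_{n}\to0$ imply $Ax=0$.

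\begin{remark}
Since $x-p+\lambda Ax=(1+\lambda)(x-p)-\lambda(Tx-p)$, every quasi-nonexpansive mapping is quasi-pseudocontractive. Our convergence theorems concern the larger class, and our counterexamples belong to the smaller one.
\end{remark}

The split equality fixed-point problem (SEFPP) of Moudafi \cite{Mou} is to find a point of
\begin{equation}\label{sefpp}
\Gamma=\{(x,y)\in\Fix(T_{1})\times\Fix(T_{2}):D_{1}x=D_{2}y\},
\end{equation}
where $T_{j}:H_{j}\to H_{j}$. Chang et al.\ \cite{CWQ} treated Lipschitz quasi-pseudocontractive $T_{j}$ by passing to $U_{j}=(1-\eta)I+\eta T_{j}((1-\zeta)I+\zeta T_{j})$. With these operators, Mohammed and K{\i}l{\i}\c{c}man \cite{MK} studied
\begin{equation}\label{mk}
\left\{\begin{array}{l}
v_{n}=(1-\tau_{n})x_{n}+\tau_{n}U_{1}x_{n}+\tau_{n}D_{1}^{*}(D_{2}y_{n}-D_{1}x_{n});\\
x_{n+1}=(1-\alpha_{n})v_{n}+\alpha_{n}U_{1}v_{n},
\end{array}\right.
\end{equation}
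together with the symmetric update of $y_{n}$. Their strong convergence statements assume semi-compactness, and they end by asking for its removal.

This difficulty is older than the SEFPP. Ishikawa's theorem \cite{Ish} on Lipschitz pseudocontractions, and its extension to quasi-pseudocontractions by Qihou \cite{Qi}, require a compact subset of a Hilbert space. Without compactness, even the iterates of a firmly nonexpansive mapping and alternating projections may converge only weakly \cite{GL,Hun}. Bauschke and Tung \cite{BT} recently showed that Ces\`aro averaging is no remedy.

In Hilbert spaces, strong convergence can be restored by projecting onto half-spaces that contain the solutions \cite{BC}, or by anchoring as in Halpern's iteration \cite{Hal},
\begin{equation}\label{hal}
x_{n+1}=\alpha_{n}x_{0}+(1-\alpha_{n})Tx_{n}.
\end{equation}
For the SEFPP with Lipschitz mappings satisfying the demiclosedness condition, a strongly convergent method was given by Boikanyo and Zegeye \cite{BZ}.

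Much less is known in Banach spaces. Following Reich \cite{Rei}, the theory of (\ref{hal}) relies on smoothness of the norm. So does the method of Chidume and Zegeye \cite{CZ},
\begin{equation}\label{cz}
x_{n+1}=(1-\lambda_{n})x_{n}+\lambda_{n}Tx_{n}-\lambda_{n}\theta_{n}(x_{n}-x_{0}),
\end{equation}
which handles Lipschitz pseudocontractions when the norm is uniformly G\^ateaux differentiable and bounded closed convex sets have the fixed point property. Matsushita and Takahashi \cite{MT} treated nonexpansive mappings in smooth uniformly convex spaces by projecting onto convex hulls of sets of approximate fixed points. These results use inequalities between arbitrary pairs of points. For general Lipschitz quasi-pseudocontractions we know of no earlier strongly convergent method even in $L^{r}$, $r\neq2$.

We therefore ask in which spaces compactness can be removed at all. Our answers are as follows.
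\begin{enumerate}
\item[(i)] In every uniformly convex space, an explicit iteration with moving anchors converges strongly for all continuous quasi-pseudocontractions (Theorem \ref{T1}).
\item[(ii)] An algorithm built from convex combinations has this property exactly when $X$ is reflexive and all closed convex subsets of its unit sphere are compact (Theorem \ref{T2}).
\item[(iii)] Neither hypothesis can simply be dropped by allowing arbitrary deterministic algorithms (Theorems \ref{T3} and \ref{T4}). In particular, a separable space is reflexive if and only if the problem is solvable under each equivalent strictly convex norm (Corollary \ref{refl}).
\end{enumerate}

Section 2 collects the tools. Section 3 proves the main results, Section 4 gives applications, and Section 5 gives examples.

\section{Preliminaries}
We first fix the meaning of an algorithm and then list the facts used later.

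\begin{definition}\label{alg}
An algorithm is a deterministic rule which, given $X$, $C$, a point $x_{0}\in C$ and the finite list of its earlier actions and of the answers received, either queries the value of $T$ at a point of $C$ or announces its next iterate. Memory and computation are unrestricted. The algorithm solves $T$ strongly (weakly) if it announces infinitely many iterates and they converge strongly (weakly) to a point of $\Fix(T)$. It is of Mann type if every point that it queries or announces lies in the convex hull of $x_{0}$ and the values of $T$ received so far.
\end{definition}

The iterations of Mann and Ishikawa, as well as (\ref{hal}) and (\ref{cz}), are of Mann type.

\begin{lemma}\label{step}
Let $T:C\to C$ be quasi-pseudocontractive. For $x\in C$ and $\lambda\in(0,1]$, put $e(x,\lambda)=\lambda\|A(x-\lambda Ax)-Ax\|$. Then
\[
\|x-\lambda Ax-p\|\leq\|x-p\|+e(x,\lambda),\qquad\forall p\in\Fix(T).
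\]
\end{lemma}
\begin{proof}
Apply (\ref{pc}) at $y=x-\lambda Ax\in C$, and note that $y+\lambda Ay=x+\lambda(Ay-Ax)$.
\end{proof}

\begin{lemma}[\cite{Xu}]\label{xu}
Let $X$ be uniformly convex and $R>0$. There is a strictly increasing function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$ such that, for $u,v\in B(0,R)$ and $\beta\in[0,1]$,
\[
\|\beta u+(1-\beta)v\|^{2}\leq\beta\|u\|^{2}+(1-\beta)\|v\|^{2}-\beta(1-\beta)\varphi(\|u-v\|).
\]
\end{lemma}

\begin{lemma}\label{inward}
Let $K\subseteq X$ be nonempty, closed and convex. Let $T:K\to X$ be continuous and weakly inward, that is, $\dist(z-hAz,K)=o(h)$ as $h\downarrow0$ for each $z\in K$.
\begin{enumerate}
\item[a.] {\rm\cite{HB}} If $K$ is compact, then $T$ has a fixed point.
\item[b.] {\rm\cite{Mar,Dei}} If $T$ is pseudocontractive, then $K\subseteq(I+A)(K)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{J1,J2}]\label{james}
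Let $Y$ be a nonreflexive Banach space.
\begin{enumerate}
\item[a.] Some $f\in Y^{*}$ with $\|f\|=1$ does not attain its norm.
\item[b.] There are bounded sequences $\{u_{n}\}\subseteq Y$ and $\{f_{k}\}\subseteq Y^{*}$ such that $f_{k}(u_{n})=1$ for $k\leq n$ and $f_{k}(u_{n})=0$ for $k>n$.
\end{enumerate}
\end{lemma}

\begin{lemma}[\cite{LS}]\label{ls}
Every noncompact closed convex subset of a Banach space has a Lipschitz self-mapping without fixed points.
\end{lemma}

\section{Main Results}
\subsection{Strong Convergence With Uniform Convexity}
Let $\Lambda=\{1,\frac12,\frac14,\dots\}$. Suppose that
\begin{enumerate}
\item[(A1)] $T:C\to C$ is continuous and quasi-pseudocontractive, and $x_{0}\in C$.
\item[(A2)] $X$ is uniformly convex.
\item[(A3)] \textbf{Algorithm:} Start with $t_{0}=0$ and with anchors $a_{j}=x_{0}$, $j\geq1$. At step $n\geq0$, let $\lambda_{n}$ be the largest $\lambda\in\Lambda$ such that
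\begin{equation}\label{search}
\|A(x_{n}-\lambda Ax_{n})-Ax_{n}\|\leq(1+t_{n})^{-2}.
\end{equation}
Put $t_{n+1}=t_{n}+\lambda_{n}$ and
\begin{equation}\label{al1}
\left\{\begin{array}{l}
y_{n}=(1-\lambda_{n})x_{n}+\lambda_{n}Tx_{n};\\[2pt]
k_{n}=\min\{j\geq1:\|y_{n}-a_{j}\|>2^{-j}\};\\[2pt]
x_{n+1}=(y_{n}+2^{-k_{n}}a_{k_{n}})/(1+2^{-k_{n}}).
\end{array}\right.
\end{equation}
Then replace $a_{k_{n}}$ by $x_{n+1}$ and keep the other anchors. If the set defining $k_{n}$ is empty, put $k_{n}=\infty$ and $x_{n+1}=y_{n}$, and keep all anchors.
\end{enumerate}
The search (\ref{search}) terminates by continuity. At any time only finitely many anchors differ from $x_{0}$, so each step is a finite computation.

\begin{theorem}\label{T1}
Under {\rm(A1)--(A3)}, the sequences $\{x_{n}\}$ and $\{y_{n}\}$ converge strongly to the same fixed point of $T$. Moreover, let $p\in\Fix(T)$ and $R=\|x_{0}-p\|+2$, and take $\varphi$ from Lemma \ref{xu}. For each $j\geq1$, any family of disjoint index intervals $[n,m]$ with $\|y_{m}-y_{n}\|>2^{1-j}$ has at most $2^{j+2}R^{2}/\varphi(2^{-j})$ members.
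\end{theorem}

\begin{proof}
Write $a_{j}^{n}$ for the anchors at the start of step $n$, and put $e_{n}=e(x_{n},\lambda_{n})$. Since $1+t_{n+1}\leq2(1+t_{n})$, we have
\[
e_{n}\leq\frac{\lambda_{n}}{(1+t_{n})^{2}}\leq\frac{2}{1+t_{n}}-\frac{2}{1+t_{n+1}},
\]
so $\sum e_{n}\leq2$. By Lemma \ref{step} and induction, $x_{n}$, $y_{n}$ and all $a_{j}^{n}$ lie within $\|x_{0}-p\|+\sum_{i\leq n}e_{i}\leq R$ of $p$. Consequently,
\begin{equation}\label{e1}
\|y_{n}-p\|^{2}\leq\|x_{n}-p\|^{2}+2Re_{n}.
\end{equation}
If $k=k_{n}<\infty$ and $w=2^{-k}$, Lemma \ref{xu} gives
\begin{equation}\label{e2}
(1+w)\|x_{n+1}-p\|^{2}\leq\|y_{n}-p\|^{2}+w\|a_{k}^{n}-p\|^{2}-\frac{w}{1+w}\varphi(w).
\end{equation}
Define
\[
V_{n}=\|x_{n}-p\|^{2}+\sum_{j\geq1}2^{-j}\|a_{j}^{n}-p\|^{2}.
\]
Because $a_{k}^{n+1}=x_{n+1}$, inequalities (\ref{e1}) and (\ref{e2}) yield
\[
V_{n+1}\leq V_{n}+2Re_{n}-2^{-k_{n}-1}\varphi(2^{-k_{n}}),
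\]
where the last term is zero if $k_{n}=\infty$. Since $V_{0}+4R\leq2R^{2}$, summation gives
\begin{equation}\label{count}
\#\{n:k_{n}\leq j\}\leq2^{j+2}R^{2}/\varphi(2^{-j}).
\end{equation}
If $k_{i}>j$ for all $i\in[n,m]$, then the $j$th anchor is constant on this interval and lies within $2^{-j}$ of both $y_{n}$ and $y_{m}$. Together with (\ref{count}), this proves the last assertion and shows that $\{y_{n}\}$ is Cauchy. Let $x^{*}\in C$ be its limit. As $k_{n}\to\infty$ and $\|x_{n+1}-y_{n}\|\leq2^{1-k_{n}}R$, we also have $x_{n}\to x^{*}$.

Next, $t_{n}\to\infty$. Otherwise the right side of (\ref{search}) would be bounded away from zero. By continuity of $A$ at $x^{*}$, a fixed $\lambda\in\Lambda$ would then satisfy (\ref{search}) for all large $n$, contradicting $\sum\lambda_{n}<\infty$.

Finally, consider the bounded sequence $b_{n}=x_{n}+\sum_{j}2^{-j}a_{j}^{n}$. The averaging in (\ref{al1}) leaves this weighted sum unchanged, so $b_{n+1}-b_{n}=y_{n}-x_{n}=-\lambda_{n}Ax_{n}$. Since $Ax_{n}\to Ax^{*}$ and $t_{n}\to\infty$,
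\[
Ax^{*}=\lim_{n\to\infty}\frac{1}{t_{n}}\sum_{i<n}\lambda_{i}Ax_{i}=\lim_{n\to\infty}\frac{b_{0}-b_{n}}{t_{n}}=0.\qedhere
\]
\end{proof}

\begin{cor}\label{qne}
Let $X$ be uniformly convex and let $T:C\to C$ be continuous and quasi-nonexpansive. Then (\ref{al1}) with $\lambda_{n}=1$, and without the search (\ref{search}), converges strongly to a fixed point of $T$.
\end{cor}
\begin{proof}
Here $\|y_{n}-p\|\leq\|x_{n}-p\|$, so the preceding proof applies with $e_{n}$ replaced by $0$ and with $t_{n}=n$.
\end{proof}

\subsection{Strong Convergence Without Uniform Convexity}
We now replace (A2) by
\begin{enumerate}
\item[(A4)] $X$ is reflexive, and every closed convex subset of its unit sphere is compact.
\end{enumerate}
The second requirement is known as near strict convexity. Condition (A4) holds in all reflexive strictly convex spaces and in all reflexive spaces with the Kadec--Klee property.

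In such spaces one averaging step need not give a uniform gain, so we search among repeated averages and Mann steps. Consider two operations on $C\times[0,\infty)$: taking the midpoint of two pairs, and
\begin{equation}\label{op}
(z,c)\mapsto(z-\lambda Az,\ c+e(z,\lambda)),\qquad\lambda\in\Lambda.
\end{equation}
We call $c$ the cost of the pair. For $a\in C$, let the list $L_{0}(a)$ consist of $(a,0)$. Obtain $L_{n+1}(a)$ from $L_{n}(a)$ by appending, in a fixed order, all midpoints of its entries and all their images under (\ref{op}) with $\lambda\geq2^{-n}$. Let $L(a)$ be the resulting infinite list, and let $E(a)$ be its closure in $X\times\mathbb{R}$.

Under (A1), the set $E(a)$ is closed, convex and invariant under (\ref{op}). Lemma \ref{step} and convexity of the norm give
\begin{equation}\label{dom}
\|z-p\|\leq\|a-p\|+c,\qquad\forall(z,c)\in E(a),\ p\in\Fix(T).
\end{equation}
Hence $K(a)=\{z:(z,0)\in E(a)\}$ is a bounded closed convex set containing $a$. By invariance, $K(z)\subseteq K(a)$ whenever $z\in K(a)$.

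Put $\delta_{j}=2^{-j}$. Call $a$ \emph{$(j,n)$-stable} if every entry $(z,c)$ of $L_{n}(a)$ with $c\leq\delta_{j}$ satisfies $\|z-a\|\leq3\delta_{j}$.
\begin{enumerate}
\item[(A5)] \textbf{Algorithm:} For $n\geq1$, put $z_{0}^{n}=x_{0}$. For $j=1,\dots,n$ in turn, find the first entry $(z,c)$ of $L_{n}(z_{j-1}^{n})$ such that $c\leq\delta_{j-1}$ and $z$ is $(j,n)$-stable, and put $z_{j}^{n}=z$. Stop if there is no such entry. Let $x_{n}$ be the last point so defined.
\end{enumerate}
This algorithm is of Mann type and uses finitely many values of $T$ per iterate. Its selection rule follows the finite injury method of computability theory.

\begin{lemma}\label{flow}
Assume {\rm(A1)}, and let $X$ be reflexive. Then $\dist(z-hAz,K(z))=o(h)$ as $h\downarrow0$, for every $z\in C$.
\end{lemma}
\begin{proof}
We use Euler polygons, as in \cite{Mar}. Given $\theta>0$, choose $r>0$ such that $\|Au-Az\|\leq\theta$ on $C\cap B(z,r)$. Put $M=\|Az\|+\theta$, and fix $0<h\leq r/M$ and $\eta>0$.

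Start from $u_{0}=z$ and $s_{0}=0$. As long as $s_{i}<h$, let $\mu_{i}$ be the largest $\mu\in\Lambda$ with $\mu\leq h-s_{i}$ and $e(u_{i},\mu)\leq\eta\mu$. Put $u_{i+1}=u_{i}-\mu_{i}Au_{i}$ and $s_{i+1}=s_{i}+\mu_{i}$. By induction, $u_{i}\in B(z,Ms_{i})\subseteq B(z,r)$ and $\|u_{i+1}-u_{i}\|\leq M\mu_{i}$.

If the process is infinite, then $\{u_{i}\}$ converges. In that case $s_{i}\to h$, for otherwise continuity of $A$ at $\lim u_{i}$ would bound $\mu_{i}$ away from zero. Thus the last point or the limit point provides a pair $(z_{\eta},c_{\eta})\in E(z)$ with
\[
c_{\eta}\leq\eta h,\qquad\|z_{\eta}-(z-hAz)\|\leq\theta h.
\]
Let $\eta\to0$ along a sequence for which $z_{\eta}\rightharpoonup z'$. The closed convex set $E(z)$ is weakly closed, so $z'\in K(z)$, and $\|z'-(z-hAz)\|\leq\theta h$.
\end{proof}

\begin{lemma}\label{injury}
Assume {\rm(A1)}, and suppose that $K(a)\cap\Fix(T)\neq\emptyset$ for every $a\in C$. Then the sequence in {\rm(A5)} converges strongly to a fixed point of $T$.
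\end{lemma}
\begin{proof}
We show by induction that $z_{j}^{n}$ is defined and equal to one point $z_{j}$ for all large $n$. This is clear for $j=0$. Suppose it holds for $j-1$, and take $q\in K(z_{j-1})\cap\Fix(T)$. The list $L(z_{j-1})$ has an entry $(z,c)$ with $c\leq\delta_{j-1}$ and $\|z-q\|\leq\delta_{j}$. By (\ref{dom}), every entry $(z',c')$ of $L(z)$ with $c'\leq\delta_{j}$ satisfies $\|z'-q\|\leq2\delta_{j}$. Hence $z$ is $(j,n)$-stable for every $n$.

Consider the first entry of $L(z_{j-1})$ whose cost is at most $\delta_{j-1}$ and whose point is $(j,n)$-stable for every $n$. Call that point $z_{j}$. Only finitely many entries precede it, and a point that fails to be $(j,n)$-stable also fails for all larger $n$. So $z_{j}^{n}=z_{j}$ for large $n$, which completes the induction.

For $i\geq1$, stability of $z_{i}^{n}$ gives $\|z_{i+1}^{n}-z_{i}^{n}\|\leq3\delta_{i}$ whenever both points are defined. Therefore, for each $j\geq1$, we have $\|x_{n}-z_{j}\|\leq6\delta_{j}$ for all large $n$. Stability of $z_{j}$ for every $n$ also gives $K(z_{j})\subseteq B(z_{j},3\delta_{j})$, so $\dist(z_{j},\Fix(T))\leq3\delta_{j}$. Thus $\{x_{n}\}$ is Cauchy, and its limit belongs to the closed set $\Fix(T)$.
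\end{proof}

\begin{theorem}\label{T2}
For a real Banach space $X$, the following are equivalent.
\begin{enumerate}
\item[a.] $X$ satisfies {\rm(A4)}.
\item[b.] Algorithm {\rm(A5)} solves $T$ strongly for all $C$, $T$ and $x_{0}$ as in {\rm(A1)}.
\item[c.] For each bounded $C$, each Lipschitz quasi-nonexpansive $T:C\to C$ and each $x_{0}\in C$, some algorithm of Mann type solves $T$ weakly.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a), and fix $a\in C$ and $p\in\Fix(T)$. Let $N$ be the set of points of $K(a)$ nearest to $p$. It is closed and convex, and it is nonempty by reflexivity. It equals $\{p\}$ or lies in a sphere centered at $p$, so it is compact. For $z\in N$, inequality (\ref{dom}) and the inclusion $K(z)\subseteq K(a)$ give $K(z)\subseteq N$. By Lemma \ref{flow}, $T$ is weakly inward on $N$. By Lemma \ref{inward}(a), it has a fixed point in $N$. Lemma \ref{injury} now gives (b).

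Clearly (b) implies (c). Suppose that (a) fails. We construct a bounded $C$, a Lipschitz quasi-nonexpansive $T:C\to C$, a functional $f\in X^{*}$ and a point $x_{0}\in C$ such that
\begin{equation}\label{trap}
\Fix(T)=\{0\},\qquad f\circ T=f\ \text{on }C,\qquad f(x_{0})=1.
\end{equation}
Every algorithm of Mann type then stays in the hyperplane $\{f=1\}$, so (c) fails.

If $X$ is not reflexive, take $f$ from Lemma \ref{james}(a). Choose $v_{i}$ with $f(v_{i})=1$, $\|v_{i}\|\leq2$ and $\|v_{i}\|\to1$. On $C=\{x:\|x\|\leq2f(x)\leq2\}$ define the Lipschitz mapping
\[
Tx=x+\sum_{i\geq1}2^{-i}\big(\|x\|-f(x)\|v_{i}\|\big)_{+}\big(f(x)v_{i}-x\big).
\]
The positive parts are at most $1$. Hence $Tx$ is a convex combination of $x$ and of those points $f(x)v_{i}\in C$ whose norm is smaller than $\|x\|$. If $x\neq0$, then $\|x\|>f(x)$, so at least one such point occurs and $\|Tx\|<\|x\|$. This gives (\ref{trap}) with $x_{0}=v_{1}$.

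Otherwise the unit sphere contains a noncompact closed convex set $K$. Separating $K$ from the open unit ball gives $f$ with $\|f\|=1$ and $f=1$ on $K$. Lemma \ref{ls} gives an $\ell$-Lipschitz $S:K\to K$ without fixed points. On the closed convex set $C=\{tz:0\leq t\leq1,\ z\in K\}$, define $T(tz)=tSz$. We have $|t-t'|\leq\|tz-t'z'\|$ and $t\|z-z'\|\leq2\|tz-t'z'\|$, so $T$ is well defined and $(1+2\ell)$-Lipschitz. It preserves norms and satisfies (\ref{trap}) for any $x_{0}\in K$.
\end{proof}

\subsection{Spaces Without Any Convergent Algorithm}
An algorithm that may query arbitrary points can leave the hyperplane in (\ref{trap}), so a different argument is needed against it.

\begin{theorem}\label{T3}
Every separable nonreflexive Banach space $X$ has an equivalent strictly convex norm with the following property. For every algorithm and starting point, there is a $5$-Lipschitz quasi-nonexpansive mapping $T:X\to X$ that the algorithm does not solve weakly.
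\end{theorem}

We answer the queries adaptively, in the manner of the resisting oracles of \cite{NY}. The new ingredient is a small decoy set. It remains a possible location of a fixed point after any finite number of answers, although in the limit no fixed point is near it.

Say that a nonempty bounded set $F$ \emph{excludes} a point $x$ if
\begin{equation}\label{excl}
\inf_{p\in F}\big(\|x-p\|-\|w-p\|\big)>0\quad\text{for some }w\in X.
\end{equation}
This is a uniform form of non-minimality in the sense of \cite{BM}. A set excludes none of its own points. If $F$ excludes $x$, then so does every nonempty subset of a sufficiently small uniform neighborhood of $F$.

\begin{proof}
\textbf{Step 1. The norm.} Write $X=\mathbb{R}\times Y$ with $Y$ separable and nonreflexive. Take $u_{n}$ and $f_{k}$ from Lemma \ref{james}(b), and a bounded sequence $\{g_{k}\}\subseteq Y^{*}$ that separates points. Passing to the same subsequence of $\{u_{n}\}$ and $\{f_{n}\}$, we may assume that $\lim_{n}g_{k}(u_{n})$ exists for each $k$ and that $\{f_{k}\}$ has a weak$^{*}$ limit. This limit vanishes on every $u_{n}$. After subtracting it from each $f_{k}$, we have
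\begin{equation}\label{null}
f_{k}(y)\to0,\qquad\forall y\in Y.
\end{equation}
Rescale the norm $|\cdot|$ of $Y$ so that $|u_{n}|\leq\frac14$, and define
\[
\nu(y)=\max\Big\{|y|,\ \sup_{k}|f_{k}(y)|\Big\},\qquad Gy=\big(2^{-k}f_{k}(y),\,2^{-k}g_{k}(y)\big)_{k\geq1}\in\ell_{2}.
\]
Then $\nu$ is an equivalent norm with $\nu(u_{n})=1$, and $G$ is bounded and injective. The sequence $\{Gu_{n}\}$ converges in $\ell_{2}$ to some $v_{0}$. If $Gy=v_{0}$, then $f_{k}(y)=1$ for all $k$, contrary to (\ref{null}). Hence $v_{0}\notin G(Y)$. Equip $X$ with the equivalent norm
\begin{equation}\label{norm}
\|(t,y)\|^{2}=\max\{|t|,\nu(y)\}^{2}+t^{2}+\|Gy\|_{2}^{2}.
\end{equation}
The right side is a strictly convex function, so this norm is strictly convex.

\medskip
\textbf{Step 2. Two exclusion properties.} We prove the following.
\begin{enumerate}
\item[(E1)] A segment $[q,q']$, $q\neq q'$, excludes every point outside it.
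\item[(E2)] Let $\nu(b),\nu(b')\leq\frac1{16}$ and $0<\delta\leq\frac18$. Put $q=(0,b)$ and $q_{n}=(1,b'+\delta u_{n})$. Then every $x\neq q$ is excluded by $\bigcup_{n\geq r}[q,q_{n}]$ for all large $r$.
\end{enumerate}
Since $(t,y)\mapsto(1-t,y)$ is an isometry, (E2) will also hold with the first coordinates $0$ and $1$ interchanged.

For (E1), the Hahn--Banach theorem gives a nonexpansive retraction onto the line through $q$ and $q'$. Truncation then gives a nonexpansive retraction $\pi$ onto $[q,q']$. If $x\notin[q,q']$, strict convexity shows that $w=(x+\pi x)/2$ is strictly nearer than $x$ to every point of the segment. Compactness gives (\ref{excl}).

For (E2), translate by $-q$, and put $d=b'-b$ and $v=Gd+\delta v_{0}\notin G(Y)$. The segments now consist of the points $p_{s,n}=(s,s(d+\delta u_{n}))$, $s\in[0,1]$, and $x=(t,y)\neq0$. For $(\tau,h)\in\mathbb{R}\times\ell_{2}$, define
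\[
\Phi_{s}(\tau,h)=\max\{|\tau-s|,\delta s\}^{2}+(\tau-s)^{2}+\|h-sv\|_{2}^{2}.
\]
Evaluating $f_{n}$ gives $\nu(y-s(d+\delta u_{n}))\geq\delta s-|f_{n}(y)|-|f_{n}(d)|$. By (\ref{null}),
\begin{equation}\label{lower}
\|x-p_{s,n}\|^{2}\geq\Phi_{s}(t,Gy)-o(1)\quad\text{as }n\to\infty,\text{ uniformly in }s.
\end{equation}

Let $\Omega=\{(\tau,\sigma):0\leq\sigma\leq1,\ |\tau-\sigma|\leq\delta\sigma/2\}$. Fix $(\tau,\sigma)\in\Omega$, and put
\[
w_{m}=(\tau,\sigma(d+\delta u_{m})),\qquad M_{s}=\max\{|\tau-s|,\delta s\}.
\]
From $|\sigma-s|\leq|\tau-s|+\delta s/2+\delta|\sigma-s|/2$ we get $|\sigma-s|\leq2M_{s}$. For $n>m$, the second component of $w_{m}-p_{s,n}$ is
\[
\bar y=(\sigma-s)(d+\delta u_{m})+\delta s(u_{m}-u_{n}).
\]
Since $\nu(d+\delta u_{m})\leq\frac14$, we have
\begin{align*}
|\bar y|&\leq\tfrac14|\sigma-s|+\tfrac12\delta s\leq M_{s},\\
|f_{k}(\bar y)|&\leq\tfrac14|\sigma-s|\leq M_{s}&&\text{for }k\leq m,\\
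|f_{k}(\bar y)|&\leq|f_{k}(d)|+\delta s\leq M_{s}+|f_{k}(d)|&&\text{for }k>m.
\end{align*}
Also $G\bar y-(\sigma-s)v\to0$ as $m\to\infty$, uniformly in $s$ and $n>m$. Thus, with the same uniformity,
\begin{equation}\label{upper}
\|w_{m}-p_{s,n}\|^{2}\leq\Phi_{s}(\tau,\sigma v)+o(1).
\end{equation}

We claim that some $(\tau,\sigma)\in\Omega$ satisfies
\begin{equation}\label{gap}
\max_{0\leq s\leq1}\big(\Phi_{s}(\tau,\sigma v)-\Phi_{s}(t,Gy)\big)<0.
\end{equation}
Suppose not. The expression in parentheses is jointly continuous, and it is convex in $(\tau,\sigma)$ on the compact convex set $\Omega$. By the minimax theorem, there is a probability measure $\mu$ on $[0,1]$ such that $\Psi=\int\Phi_{s}\,d\mu(s)$ satisfies
\begin{equation}\label{mm}
\Psi(t,Gy)\leq\Psi(\tau,\sigma v),\qquad\forall(\tau,\sigma)\in\Omega.
\end{equation}
With $\bar\sigma=\int s\,d\mu(s)$, we can write
\[
\Psi(\tau,h)=2(\tau-\bar\sigma)^{2}+\|h-\bar\sigma v\|_{2}^{2}+\int\big(\delta^{2}s^{2}-(\tau-s)^{2}\big)_{+}\,d\mu(s)+\text{const}.
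\]
The integral is $2\delta\bar\sigma$-Lipschitz in $\tau$. Hence the strictly convex function $\Psi$ has a unique minimizer $(\bar\tau,\bar\sigma v)$ on $\mathbb{R}\times\ell_{2}$, and $4|\bar\tau-\bar\sigma|\leq2\delta\bar\sigma$. So $(\bar\tau,\bar\sigma)\in\Omega$, and (\ref{mm}) forces $(t,Gy)=(\bar\tau,\bar\sigma v)$. Since $v\notin G(Y)$, we must have $\bar\sigma=0$. Then $t=0$ and $y=0$, a contradiction.

This proves (\ref{gap}). By (\ref{lower}) and (\ref{upper}), there are $m$, $r$ and $\gamma>0$ such that
\[
\|w_{m}-p_{s,n}\|^{2}\leq\|x-p_{s,n}\|^{2}-\gamma,\qquad\forall s\in[0,1],\ n\geq r.
\]
These distances are bounded, so (E2) follows.

\medskip
\textbf{Step 3. The mappings.} Let $\{z_{l}\}_{l\geq1}$ be dense in $X$. For nonempty bounded $F\subseteq X$, define
\begin{align*}
m_{l}(x)&=\min\Big\{1,\Big(\inf_{p\in F}\big(\|x-p\|-\|z_{l}-p\|\big)\Big)_{+}\Big\},\\
V_{F}(x)&=\sum_{l\geq1}2^{-l}m_{l}(x)\frac{z_{l}-x}{\max\{1,\|z_{l}-x\|\}}.
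\end{align*}
Each $m_{l}$ is $1$-Lipschitz, and the radial retraction onto the unit ball is $2$-Lipschitz. So $V_{F}$ is $3$-Lipschitz and bounded by $1$. If $F$ does not exclude $x$, then $V_{F}(x)=0$. If it does, then some $m_{l}(x)$ is positive, and convexity gives
\begin{equation}\label{strict}
\|x+V_{F}(x)-p\|<\|x-p\|,\qquad\forall p\in F.
\end{equation}

We may assume that the algorithm queries each iterate immediately after announcing it. It then makes infinitely many queries $\xi_{1},\xi_{2},\dots$. Put $\chi_{1}=1$ and $\chi_{i}(x)=\min\{1,\dist(x,\{\xi_{1},\dots,\xi_{i-1}\})\}$ for $i>1$. On receiving $\xi_{i}$, we shall choose a set $F_{i}$ that excludes $\xi_{i}$, and answer
\[
\xi_{i}+\sum_{k\leq i}2^{-k}\chi_{k}(\xi_{i})V_{F_{k}}(\xi_{i}).
\]
Since $\chi_{k}(\xi_{i})=0$ for $k>i$, this answer equals $T\xi_{i}$ for the $5$-Lipschitz mapping
\begin{equation}\label{Tdef}
T=I+\sum_{i\geq1}2^{-i}\chi_{i}V_{F_{i}}.
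\end{equation}
Suppose that there is a set $N$ such that
\begin{equation}\label{N}
\emptyset\neq N\subseteq\bigcap_{i}F_{i},\quad\text{and each }x\notin N\text{ is excluded by some }F_{i}.
\end{equation}
Then $T$ fixes every point of $N$. For $x\notin N$, let $i$ be the first index for which $F_{i}$ excludes $x$. Since $F_{k}$ excludes $\xi_{k}$, we have $x\neq\xi_{k}$ for $k<i$, and so $\chi_{i}(x)>0$. By (\ref{strict}) and convexity, $\|Tx-p\|<\|x-p\|$ for every $p\in N$. Thus (\ref{N}) implies that $\Fix(T)=N$ and that $T$ is quasi-nonexpansive.

\medskip
\textbf{Step 4. The choice of the sets.} We maintain two sets $P^{0},P^{1}\subseteq Y$, which only decrease. Balls in $Y$ refer to $\nu$, and both sets are initially $B(0,\frac1{16})$. The set $F_{i}$ is the union of all segments joining $\{0\}\times P^{0}$ to $\{1\}\times P^{1}$ at the time of the $i$th answer.

The construction runs in stages. At the start of each stage both sets are balls of positive radius. We describe an odd stage. Let $P^{1}=B(b',2\delta)$ at its start. During the stage this set is the decoy
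\begin{equation}\label{decoy}
P^{1}=\bigcup_{n\geq r}B(b'+\delta u_{n},\delta/n),
\end{equation}
where initially $r=1$. On receiving $\xi_{i}$, choose an interior point $b$ of $P^{0}$ with $(0,b)\neq\xi_{i}$. Increase $r$ by at least one, and replace $P^{0}$ by a ball centered at $b$, contained in it and of at most half its radius. By (E2), we can take $r$ so large and the new radius so small, but positive, that $F_{i}$ excludes $\xi_{i}$.

The stage ends once we have answered the query at an announced iterate whose first coordinate is less than $\frac13$. We then replace $P^{1}$ by one of the balls in (\ref{decoy}). In an even stage the roles of $P^{0}$ and $P^{1}$ are interchanged, and the stage ends at an iterate whose first coordinate exceeds $\frac23$.

Suppose that some stage never ends. By symmetry, let it be odd. The balls $P^{0}$ shrink to a point $b_{\infty}$, and $r\to\infty$. Property (E2), applied with $b=b_{\infty}$, shows that (\ref{N}) holds for $N=\{(0,b_{\infty})\}$. So $T$ is quasi-nonexpansive, and its only fixed point has first coordinate $0$. Every iterate announced during this stage has first coordinate at least $\frac13$. Hence the algorithm does not solve $T$ weakly.

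Suppose instead that every stage ends. Both radii are at least halved in each stage, so $P^{0}$ and $P^{1}$ shrink to points $b^{0}$ and $b^{1}$. The sets $F_{i}$ contain the segment $N=[(0,b^{0}),(1,b^{1})]$ and eventually lie in any given uniform neighborhood of it. By (E1), condition (\ref{N}) holds, so $T$ is again quasi-nonexpansive. The first coordinate of the iterates is infinitely often below $\frac13$ and infinitely often above $\frac23$. Hence they do not converge weakly.
\end{proof}

Theorems \ref{T2} and \ref{T3} together give the following characterization.

\begin{cor}\label{refl}
A separable Banach space is reflexive if and only if, for each equivalent strictly convex norm, there is an algorithm that solves all continuous quasi-pseudocontractive self-mappings of the space strongly. The same holds with ``weakly'' in place of ``strongly'', and with the class of Lipschitz quasi-nonexpansive mappings.
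\end{cor}

Reflexivity alone does not suffice, even when arbitrary algorithms are allowed.

\begin{theorem}\label{T4}
Let $X=W\times Z$ carry the norm $\max\{\|\xi\|,\|z\|\}$, where $W$ and $Z$ are infinite-dimensional Banach spaces. For every algorithm and starting point, there is a continuous quasi-nonexpansive $T:X\to X$ that the algorithm does not solve weakly.
\end{theorem}

\begin{proof}
Lemma \ref{ls} and the radial retraction give a continuous mapping $S$ from $Z$ into its unit ball without fixed points. Let $c:W\to[0,\infty)$ be continuous, with nonempty zero set $N$ and with $c\leq\dist(\cdot,N)$. Define
\[
T(\xi,z)=\big(\xi,\ c(\xi)S(z/c(\xi))\big)\ \text{ if }c(\xi)>0,\qquad T(\xi,z)=(\xi,0)\ \text{ otherwise}.
\]
Then $T$ is continuous and $\Fix(T)=N\times\{0\}$. For $\eta\in N$ we have $\|T(\xi,z)-(\eta,0)\|=\|\xi-\eta\|$, so $T$ is quasi-nonexpansive. The answer to a query $(\xi,z)$ is determined once $c(\xi)$ is specified.

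Fix a nonzero $f\in W^{*}$, balls $P^{0}\subseteq\{f<\frac13\}$ and $P^{1}\subseteq\{f>\frac23\}$, and unit vectors $u_{n}\in W$ with mutual distances at least $\frac12$. Run Step 4 above in $W$, with $\xi_{i}$ the $W$-component of the $i$th query and with $f$ in place of the first coordinate. Now take $F_{i}=P^{0}\cup P^{1}$, choose each new center $b$ different from $\xi_{i}$, and read ``$F$ excludes $\xi$'' as $\dist(\xi,F)>0$. Since $\{u_{n}\}$ has no cluster point, every $\xi$ has positive distance from the decoy (\ref{decoy}) for large $r$. This replaces (E2). Answer with the partial sums of
\[
c(\xi)=\sum_{i\geq1}2^{-i}\chi_{i}(\xi)\min\{1,\dist(\xi,F_{i})\}.
\]
As in Step 3, any set $N$ satisfying (\ref{N}) is the zero set of $c$, and then $c\leq\dist(\cdot,N)$.

If an odd stage never ends, (\ref{N}) holds with $N=\{b_{\infty}\}$, where $f(b_{\infty})<\frac13$. But $f\geq\frac13$ at all iterates of that stage. The case of an even stage is symmetric. If every stage ends, (\ref{N}) holds with $N=\{b^{0},b^{1}\}$, and the values of $f$ at the iterates oscillate. In each case the algorithm does not solve $T$ weakly.
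\end{proof}

Theorem \ref{T4} applies, for instance, to $c_{0}$, $\ell_{\infty}$ and $L^{\infty}[0,1]$ with their usual norms.

\section{APPLICATIONS}
We apply the convergence theorems to the SEFPP and to pseudocontractive mappings.

\subsection{Application to SEFPP}
Suppose that
\begin{enumerate}
\item[(B1)] $T_{j}:H_{j}\to H_{j}$, $j=1,2$, are continuous and quasi-pseudocontractive.
\item[(B2)] The set $\Gamma$ in (\ref{sefpp}) is nonempty.
\item[(B3)] \textbf{Algorithm:} Apply (A3) on $C=H_{1}\times H_{2}$ to $T=I-A$, where
\[
A(x,y)=\big(x-T_{1}x+D_{1}^{*}(D_{1}x-D_{2}y),\ \ y-T_{2}y-D_{2}^{*}(D_{1}x-D_{2}y)\big).
\]
\end{enumerate}
This operator is the search direction in (\ref{mk}), with $T_{j}$ in place of $U_{j}$.

\begin{theorem}\label{T5}
Under {\rm(B1)--(B3)}, the iterates converge strongly to a point of $\Gamma$.
\end{theorem}
\begin{proof}
For $z=(x,y)$ and $z^{*}=(p,q)\in\Gamma$, we have
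\[
\langle Az,z-z^{*}\rangle=\langle x-T_{1}x,x-p\rangle+\langle y-T_{2}y,y-q\rangle+\|D_{1}x-D_{2}y\|^{2}.
\]
All three terms are nonnegative. If $Az=0$, then $D_{1}x=D_{2}y$, and the definition of $A$ gives $x=T_{1}x$ and $y=T_{2}y$. Conversely, $A$ vanishes on $\Gamma$. Hence $\Fix(T)=\Gamma$, and $T$ is continuous and quasi-pseudocontractive. Theorem \ref{T1} applies.
\end{proof}

No operator norm enters this algorithm. The semi-compactness assumed in \cite{MK} is not needed, and neither are the Lipschitz and demiclosedness conditions of \cite{CWQ,BZ,MK}.

\subsection{Application to Pseudocontractive Mappings}
When (\ref{pc}) holds for all pairs of points, the condition on the unit sphere can be replaced by the fixed point property. Suppose that
\begin{enumerate}
\item[(C1)] $X$ is reflexive, and $T:C\to C$ is continuous and pseudocontractive with $\Fix(T)\neq\emptyset$.
\item[(C2)] Every nonexpansive self-mapping of a nonempty bounded closed convex subset of $C$ has a fixed point.
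\end{enumerate}

\begin{theorem}\label{T6}
Under {\rm(C1)} and {\rm(C2)}, algorithm {\rm(A5)} solves $T$ strongly from every $x_{0}\in C$.
\end{theorem}
\begin{proof}
Fix $a\in C$. By Lemma \ref{flow}, $T$ is weakly inward on $K(a)$. By Lemma \ref{inward}(b), each $u\in K(a)$ equals $z+Az$ for some $z\in K(a)$. Inequality (\ref{pc}) shows that $z$ is unique and that $u\mapsto z$ is nonexpansive. By (C2) this mapping has a fixed point, which is a zero of $A$ in $K(a)$. Now apply Lemma \ref{injury}.
\end{proof}

Condition (C2) holds in reflexive spaces with normal structure \cite{Kirk}. The recent preprint \cite{OAI} states that it holds in every reflexive space. Granting that result, which is used nowhere else here, (A5) converges strongly for every continuous pseudocontraction with a fixed point in every reflexive Banach space. This includes all nonexpansive mappings with a fixed point.

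\section{EXAMPLES}
The following examples show the role of the anchors and the scope of the theorems.

\begin{example}
Let $A$ be the rotation of the Euclidean plane through a right angle, and let $T=I-A$. Then $T$ is pseudocontractive and $\Fix(T)=\{0\}$. Since $\|x-\lambda Ax\|^{2}=(1+\lambda^{2})\|x\|^{2}$, every Mann step from a nonzero point moves away from the solution. Nevertheless (\ref{al1}) converges to $0$. All of its progress comes from averaging with the anchors.
\end{example}

\begin{example}
Let $1<r<\infty$, and identify $\ell_{r}$ with $\mathbb{R}\times\ell_{r}$ by separating the first coordinate. With $S$ the right shift, put
\[
U(s,u)=(\min\{1,\|u\|\}s,\ Su),\qquad T=3U-2I.
\]
The mapping $U$ is continuous and quasi-nonexpansive with $\Fix(U)=\{0\}$. Since $A=3(I-U)$, the mapping $T$ is quasi-pseudocontractive. It is not quasi-nonexpansive, because $T(1,0)=(-2,0)$.

Let $u_{n}$ have its first $n$ coordinates equal to $n^{-1/r}$ and the others zero. Then $A(1,u_{n})\to0$ and $(1,u_{n})\rightharpoonup(1,0)\notin\Fix(T)$, and no subsequence converges strongly. Both demiclosedness and semi-compactness fail, but Theorem \ref{T1} gives $x_{n}\to0$.
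\end{example}

\begin{example}
The space $\ell_{2}\times\ell_{2}$ with the maximum norm is isomorphic to a Hilbert space and has normal structure \cite{BKS}. By Theorem \ref{T6}, one algorithm solves strongly all continuous pseudocontractions on it that have a fixed point. By Theorem \ref{T4}, no algorithm solves all continuous quasi-pseudocontractions on it, even weakly. Requiring (\ref{pc}) only at fixed points can thus turn a solvable problem into an unsolvable one.
\end{example}

\section{Conclusion}
For continuous quasi-pseudocontractive mappings, semi-compactness can be removed by an algorithm of Mann type exactly in the reflexive spaces whose spheres contain no noncompact closed convex set. Smoothness of the norm plays no part. In uniformly convex spaces the explicit iteration (\ref{al1}) suffices, and in Hilbert spaces it solves the SEFPP without operator norms. For arbitrary deterministic algorithms, solvability under all strictly convex renormings characterizes reflexivity among separable spaces.

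Algorithm (A5) is an exhaustive search, and we claim no efficiency for it. It would be useful to know how far beyond uniform convexity a method as cheap as (\ref{al1}) can reach. We also leave open the exact description of the norms for which some algorithm, not necessarily of Mann type, succeeds.

\end{document}
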